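# Sharp overcrowding estimates and exponential moments of additive functionals over pairs of particles: entire kernels and edge limits of β-ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that a finite union of compact intervals contains at least $n$ particles, and the exponential moments of additive functionals over pairs of these particles. For determinantal processes whose kernels are entire of given order and type, we find the optimal upper bound for this probability up to a factor $e^{o(n^2)}$. We also give upper bounds for Pfaffian kernels of orthogonal and symplectic form. Matching upper and lower bounds are proved for integrable kernels with regularly distributed zeros and residues, and for the Airy$_\beta$ and Bessel$_\beta$ processes for every $\beta>0$. In these cases we find, with its constant, the asymptotics of the logarithm of the exponential moment of the square of the number of particles. The same is done for Lipschitz pair functionals whose quadratic form is positive on some probability measure.

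## 1. Introduction and statement of the results

Let $\mathbb P$ be a point process on $\mathbb R$, and let $K$ be a finite union of compact intervals of positive length. Write $\#_K(X)$ for the number of particles of a configuration $X$ in $K$. For a real function $q$ on $K\times K$ set
$$\mathbf S_q(X)=\sum_{x,y\in X\cap K}q(x,y),$$
so that $\mathbf S_1=\#_K^2$. For a probability measure $\nu$ put $\Sigma(\nu)=\iint\log|x-y|\,d\nu\,d\nu$. The logarithmic capacity $\operatorname{cap}K$ is the maximum of $e^{\Sigma(\nu)}$ over probability measures on $K$. For an interval, $\operatorname{cap}I=|I|/4$.

Bufetov [3, Theorem 1] proved that a determinantal process whose projection kernel is entire of order $\sigma$ satisfies
$$\mathbb P(\#_I\ge n)\le\exp\Bigl(-\frac{1}{2\sigma}n^2\log n+O(n^2)\Bigr),\tag{1}$$
and deduced that $\#_I^2$ has sub-Poissonian exponential moments. We replace these estimates by the formulas
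$$\log\mathbb P(\#_K\ge n)=\frac{\beta n^2}{2}\Bigl(-\frac{\log n}{\sigma}+\log(\kappa\operatorname{cap}K)+\frac{3}{2\sigma}+o(1)\Bigr),\quad n\to\infty,\tag{2}$$
$$\log\mathbb E\,e^{\lambda\#_K^2}=(1+o(1))\,\frac{\beta e^2}{4\sigma}(\kappa\operatorname{cap}K)^{2\sigma}e^{4\sigma\lambda/\beta},\quad\lambda\to+\infty,\tag{3}$$
with explicit $\beta$ and $\kappa$. Under growth assumptions alone they hold as upper bounds. For regular integrable kernels and for the edge limits of $\beta$-ensembles they hold as equalities. For integrable kernels $\beta=2$, so the leading coefficient is twice that in (1).

For the Sine$_\beta$ process, Holcomb and Valkó [9] found the first term of (2), with error $O(n^2)$. For the sine kernel on one interval, (2) follows from the eigenvalue asymptotics of Widom [16]. Capacity appears in a similar way in Parfenov's work on widths of classes of entire functions [11] and in the work of Filonov and Pushnitski on the Fock space [7]. For Hermitian kernels, cases (a) and (b) of Theorem 1 are closely related to those results. Zhong [17] studied large deviations of the Airy process in growing windows, of size $n^{2/3}$. On intervals $[0,b]$ the hard edge has additional exact structure (see [8]), which we do not use.

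We derive (2) and (3) from pointwise bounds on the Janossy densities $j_n$, defined by
$$\mathbb E[f(X\cap K);\,\#_K=n]=\frac1{n!}\int_{K^n}f\,j_n\,dx .$$
They do not exceed the correlation functions $\rho_n$. A *weight* is a function $w\ge0$ with $w\in L^1(K)$ and $\log w\in L^2(K)$. Put
$$\Delta(x)=\prod_{i<j}|x_i-x_j|,\qquad \Theta_n=\Theta_n(\sigma,\kappa)=\bigl(\kappa\,e^{3/(2\sigma)}n^{-1/\sigma}\bigr)^{n^2/2}.$$

**Definition.** The process has *upper profile* $(\beta,\sigma,\kappa)$ on $K$ if there are a weight $w$ and a sequence $\varepsilon_n\to0$ such that, for all $n\ge1$ and almost all $x\in K^n$,
$$j_n(x)\le e^{\varepsilon_nn^2}\,\Theta_n^\beta\,\Delta(x)^\beta\prod_i w(x_i).$$
The profile is *exact* if the reverse inequality, with $-\varepsilon_n$ in place of $\varepsilon_n$, also holds for all large $n$.

Fix $\sigma,M>0$. A function $f$ of two variables satisfies the *one-variable bound* if it is entire in the first variable and, for every $M'>M$,
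$$|f(z,y)|\le C_{M'}e^{M'|z|^\sigma},\qquad z\in\mathbb C,\ y\in K.$$
It satisfies the *two-variable bound* if it is entire on $\mathbb C^2$ and $|f(z,z')|\le C_{M'}e^{M'(|z|^\sigma+|z'|^\sigma)}$ for every $M'>M$.

**Assumption 1.** For some weight $w$, the functions $\rho_n(x)/\prod w(x_i)$ have one of the following forms on $K^n$.

- **(a)** $\det\Pi(x_i,x_j)$, where $\Pi$ satisfies the one-variable bound.
- **(b)** $\det\Pi(x_i,x_j)$, where $\Pi$ satisfies the two-variable bound.
- **(c)** $\operatorname{Pf}\mathbf K(x_i,x_j)$, where $\mathbf K(x,y)=-\mathbf K(y,x)^\top$ is a $2\times2$ kernel, $\mathbf K_{11}$ satisfies the two-variable bound, $\mathbf K_{12}$ satisfies the one-variable bound, and $\mathbf K_{22}$ is bounded.
- **(d)** $\operatorname{Pf}\mathbf K(x_i,x_j)$, where $\mathbf K=\begin{pmatrix}H&\partial_yH\\ \partial_xH&\partial_x\partial_yH\end{pmatrix}$ and $H$ is antisymmetric and satisfies the two-variable bound.

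Case (a) contains the assumption of [3, Theorem 1]. Case (c) allows the jump on the diagonal that occurs for orthogonal ensembles. Case (d) is the symplectic form.

**Theorem 1.** *Under Assumption 1 the process has upper profile*

- *$(1,\sigma,(\sigma M)^{1/\sigma})$ in cases (a) and (c),*
- *$(2,\sigma,(\sigma M)^{1/\sigma})$ in case (b),*
- *$(4,\sigma,(\sigma M/2)^{1/\sigma})$ in case (d).*

*The constants are optimal in cases (a), (b), (c): for all $\sigma,M$ and every interval $K$, each of these classes contains a determinantal process with a projection kernel for which (2) and (3) hold with equality.*

For lower bounds we consider integrable kernels.

**Assumption 2.** Let $D\supset K$ be $\mathbb R$ or a closed half-line, and let $w$ be a weight on every compact subinterval of $D$. The process is determinantal and is induced by a locally trace class positive contraction $\Pi^w$ of $L^2(D)$ with kernel $\sqrt{w(x)w(y)}\,\Pi(x,y)$, where
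$$\Pi(x,y)=\frac{A(x)B(y)-B(x)A(y)}{x-y}.$$
Here $A,B$ are real entire functions without common zeros. The zeros $t_k$ of $B$, which are then real and simple, satisfy the following conditions for some $\sigma>0$.

1. $\#\{k:0<\pm t_k<R\}=(a_\pm+o(1))R^\sigma$ as $R\to\infty$, where $a_++a_->0$.
2. The numbers $\operatorname{sgn}(t_k)|t_k|^\sigma$ are uniformly separated.
3. $\log|A(t_k)/B'(t_k)|=o(|t_k|^\sigma)$.

Let $\mathcal J\ni0$ be the compact interval whose arcsine distribution $\omega_{\mathcal J}$ satisfies
$$\int\max(\pm v,0)^\sigma\,d\omega_{\mathcal J}(v)=a_\pm .\tag{4}$$
It exists and is unique. Indeed, for the intervals $[r-1,r]$, $0\le r\le1$, the ratio of the two integrals increases strictly and continuously from $0$ to $\infty$, and a dilation fixes their size.

**Theorem 2.** *Under Assumption 2 the process has exact profile $(2,\sigma,|\mathcal J|/4)$ on $K$.*

The next theorem needs no kernel. The normalizations of the two processes are given in Section 5. For $\beta=2$ they are those of the usual Airy and Bessel kernels.

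**Theorem 3.** *Let $\beta>0$. The Airy$_\beta$ process has exact profile $(\beta,3/2,2^{-8/3})$ on $K$. If $K\subset[0,\infty)$, the Bessel$_\beta$ process with any parameter $s>-1$ has exact profile $(\beta,1/2,1/16)$ on $K$.*

Profiles determine tails and exponential moments. For a probability measure $\nu$ on $K$ write $Q(\nu)=\iint q\,d\nu\,d\nu$, and put
$$F(\lambda)=\max_\nu\Bigl(\Sigma(\nu)+\frac{2\lambda}{\beta}Q(\nu)\Bigr).$$

**Theorem 4.** *If $\mathbb P$ has exact profile $(\beta,\sigma,\kappa)$ on $K$, then (2) and (3) hold. More generally, if $q$ is Lipschitz on $K\times K$ and $Q(\nu)>0$ for some $\nu$, then*
$$\log\mathbb E\,e^{\lambda\mathbf S_q}=(1+o(1))\,\frac{\beta e^2}{4\sigma}\,\kappa^{2\sigma}e^{2\sigma F(\lambda)},\qquad\lambda\to+\infty.\tag{5}$$
*For an upper profile, (2), (3) and (5) hold with $\le$ in place of equality. In either case there is $c>0$ such that*
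$$\mathbb E\,e^{\lambda\#_K^2}\le\exp\bigl(c(e^{4\sigma\lambda/\beta}-1)\bigr)\quad\text{for all }\lambda>0.\tag{6}$$

*Remark.* The moment bound in [3, Theorem 1] is printed with $e^{\sigma\lambda}$. The substitution $t=n^2$ turns the exponent of (1) into $-t\log t/(4\sigma)$, so the argument given there yields $e^{4\sigma\lambda}$. By Theorem 1, the coefficient $4\sigma$ cannot be lowered under the assumption of [3]. The printed bound already fails for the sine-process; see Section 7.

Informally, the $n$ particles are collected from a window of size $n^{1/\sigma}$. Each of their roughly $n^2/2$ mutual distances shrinks by this factor, which explains the first term of (2). The constant $\kappa$ records the cheapest choice of particles to collect, and $\operatorname{cap}K$ records their best arrangement in $K$.

Functionals with non-compact support can be estimated without the negative association used in [3]. For a Borel function $q$ on $\mathbb R^2$, let $\mathbf S_q$ be the sum over all pairs of particles. Put $I_k=[k,k+1)$, $m_{kl}=\sup_{I_k\times I_l}|q|$ and $\|q\|=\sum_{k,l\in\mathbb Z}m_{kl}$.

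**Corollary 1.** *If a stationary process satisfies (6) for $K=[0,1]$ and $\|q\|<\infty$, then for all $\lambda>0$*
$$\mathbb E\,e^{\lambda|\mathbf S_q|}\le\exp\bigl(c(e^{4\sigma\lambda\|q\|/\beta}-1)\bigr).$$

*Proof.* We may assume $\|q\|>0$. The numbers $p_k=\sum_l(m_{kl}+m_{lk})/(2\|q\|)$ sum to $1$, and $|\mathbf S_q|\le\|q\|\sum_kp_k\#_{I_k}^2$. By convexity, $e^{\lambda|\mathbf S_q|}\le\sum_kp_k\exp(\lambda\|q\|\#_{I_k}^2)$. Take expectations. ∎

Section 2 proves Theorem 1. Section 3 solves the extremal problem behind (4). Theorems 2, 3 and 4 are proved in Sections 4, 5 and 6, and Sections 7–9 treat the classical examples. Throughout, $r_0$ is a number with $K\subset(-r_0,r_0)$.

## 2. Proof of Theorem 1: estimates for entire functions vanishing on the diagonals

**Lemma 1.** *Let $\Phi$ be a function on $\mathbb C^n$ that is entire in each variable and vanishes when two variables coincide. Suppose $|\Phi(z)|\le C\prod_ie^{M|z_i|^\sigma}$. Then*
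$$|\Phi(x)|\le C\,\Delta(x)\,\Theta_n\bigl(\sigma,(\sigma M)^{1/\sigma}\bigr)e^{o(n^2)},\qquad x\in[-r_0,r_0]^n,$$
*where $o(n^2)$ depends only on $n,\sigma,M,r_0$.*

*Proof.* For $k\ge0$ put
$$\varrho_k=r_0+\Bigl(\frac{k+1}{\sigma M}\Bigr)^{1/\sigma},\qquad b_k=e^{M\varrho_k^\sigma}(\varrho_k-r_0)^{-k}.$$
Suppose that $f$ is entire, $|f(z)|\le e^{M|z|^\sigma}$, and $f$ vanishes at distinct points $x_1,\dots,x_k$ of $[-r_0,r_0]$. The maximum principle for $f(z)/\prod(z-x_i)$ in the disc $|z|\le\varrho_k$ gives
$$|f(x)|\le b_k\prod_{i\le k}|x-x_i|,\qquad |x|\le r_0.$$
Applying this to one variable after another, we obtain by induction on $k$
$$|\Phi(x_1,\dots,x_k,z_{k+1},\dots,z_n)|\le C\,\Delta(x_1,\dots,x_k)\prod_{j<k}b_j\prod_{i>k}e^{M|z_i|^\sigma}.$$
Finally, $\log b_k=\frac k\sigma\log\frac{e\sigma M}{k+1}+o(k)$, so
$$\sum_{k<n}\log b_k=\frac{n^2}{2\sigma}\Bigl(\log(\sigma M)+\frac32-\log n+o(1)\Bigr).\qquad∎$$

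We apply the lemma with $M'>M$ and then let $M'$ decrease to $M$. The constant $C$ comes from expanding the determinant or the Pfaffian, and is $e^{O(n\log n)}$ in every case.

In case (a), take $\Phi(z)=\det\Pi(z_i,x_j)$ with the $x_j$ fixed. In case (b), apply the lemma to $\det\Pi(z_i,z_j')$, first in $z$ and then in $z'$.

In case (c), take
$$\Phi(z)=\operatorname{Pf}\begin{pmatrix}\mathbf K_{11}(z_i,z_j)&\mathbf K_{12}(z_i,x_j)\\-\mathbf K_{12}(z_j,x_i)&\mathbf K_{22}(x_i,x_j)\end{pmatrix}_{i,j\le n}.$$
Each $z_i$ occurs exactly once in each term of the expansion, and two rows coincide when $z_i=z_j$. So the lemma applies.

In case (d), apply the lemma with $2n$ variables to $\Phi(z)=\operatorname{Pf}H(z_i,z_j)$, at the point $z_{2i-1}=x_i$, $z_{2i}=x_i+\varepsilon$. As $\varepsilon\downarrow0$, row and column subtractions give $\varepsilon^{-n}\Phi(z)\to\operatorname{Pf}\mathbf K(x_i,x_j)$, while $\varepsilon^{-n}\Delta(z)\to\Delta(x)^4$. It remains to note that $\Theta_{2n}(\sigma,\kappa)=\Theta_n(\sigma,2^{-1/\sigma}\kappa)^4$.

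We now prove optimality, using Theorem 4, whose proof is independent of this section. Let $P_k$ be the orthonormal Legendre polynomials of an interval $K$, with leading coefficients $\ell_k$. Then
$$\ell_k^{1/k}\to4/|K|,\qquad \max_K|P_k|=O(\sqrt{k+1}),\qquad |P_k(z)|\le\ell_k(|z|+r_0)^k.$$
For $\beta\in\{1,2\}$ set
$$\gamma_k=\Bigl(\frac{e\sigma M}{k+1}\Bigr)^{k/\sigma},\qquad p_k=\varepsilon(\gamma_k/\ell_k)^\beta,\qquad\Pi(z,z')=\sum_{k\ge0}p_kP_k(z)P_k(z'),$$
with $\varepsilon>0$ so small that all $p_k<1$. The series $\sum\sqrt{k+1}\,\gamma_kz^k$ has order $\sigma$ and type $M$. Hence $\Pi$ satisfies the one-variable bound if $\beta=1$ and the two-variable bound if $\beta=2$.

On $K\times K$, the function $\Pi$ is the kernel of the locally trace class projection onto the closed span of the orthonormal functions
$$\sqrt{p_k}\,P_k\mathbf 1_K+\sqrt{1-p_k}\,\mathbf 1_{[r_0+k,\,r_0+k+1]}.$$
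For the corresponding process, $\#_K$ is distributed as a sum of independent Bernoulli variables with parameters $p_k$ [10, Theorem 7]. Therefore
$$\mathbb P(\#_K\ge n)\ge\prod_{k<n}p_k=\Theta_n^\beta(\operatorname{cap}K)^{\beta n^2/2}e^{o(n^2)},\qquad\kappa=(\sigma M)^{1/\sigma}.$$
This is the lower bound in (2). The lower bound in (3) follows from $\mathbb Ee^{\lambda\#_K^2}\ge e^{\lambda n^2}\mathbb P(\#_K\ge n)$ with $n=\lfloor e(\kappa\operatorname{cap}K)^\sigma e^{2\sigma\lambda/\beta}\rfloor$. Finally, case (a) is case (c) with $\mathbf K_{11}=\mathbf K_{22}=0$. ∎

## 3. An extremal problem for the logarithmic energy

Let $\xi$ be the measure on $\mathbb R$ with $\xi([0,t])=a_+t^\sigma$ and $\xi([-t,0])=a_-t^\sigma$ for $t>0$. A hat denotes the image of a measure under $t\mapsto1/t$. With $\mathcal J$ as in (4), put
$$\kappa=|\mathcal J|/4,\qquad \mathcal E=\log\kappa+\frac3{2\sigma}.$$
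The following is a constrained energy problem in the sense of [6]. Writing its solution as a mixture of arcsine laws follows an idea of Buyarov and Rakhmanov [4].

**Lemma 2.** *(i) If a probability measure $\mu$ satisfies $\mu\le\hat\xi$ on $\mathbb R\setminus\{0\}$, then $\Sigma(\mu)\le\mathcal E$.*

*(ii) For every $\varepsilon>0$ there is a compactly supported probability measure $\nu\le\xi$, equal to $\xi$ near $0$, with $\Sigma(\hat\nu)\ge\mathcal E-\varepsilon$.*

*Proof.* For $m>0$ let $\omega_m$ be the arcsine law of $m^{-1/\sigma}\mathcal J$. These intervals decrease as $m$ grows. For $u>0$, (4) gives
$$\int_0^\infty\omega_m([u,\infty))\,dm=\int\max(v/u,0)^\sigma d\omega_{\mathcal J}(v)=a_+u^{-\sigma},$$
and similarly on the negative half-line. Thus $\int_0^\infty\omega_m\,dm=\hat\xi$. It follows that the probability measure $\mu_*=\int_0^1\omega_m\,dm$ satisfies $\mu_*\le\hat\xi$, with equality outside $\mathcal J$.

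The potential $\int\log|u-v|\,d\omega_m(v)$ is at least $\log\kappa-\sigma^{-1}\log m$, with equality on $m^{-1/\sigma}\mathcal J$. Hence the potential $U_*$ of $\mu_*$ is at least $\log\kappa+1/\sigma$, with equality on $\mathcal J$, and
$$\Sigma(\mu_*)=\int_0^1\!\!\int_0^1\Bigl(\log\kappa-\frac1\sigma\log\min(m,m')\Bigr)dm\,dm'=\mathcal E.$$

In (i), $\mu$ has a finite logarithmic moment at infinity, and we may assume $\Sigma(\mu)>-\infty$. The logarithmic kernel is negative definite on measures of total mass zero. Therefore
$$\Sigma(\mu)-\Sigma(\mu_*)\le2\int U_*\,d(\mu-\mu_*)=2\int_{\mathbb R\setminus\mathcal J}\Bigl(U_*-\log\kappa-\frac1\sigma\Bigr)d(\mu-\hat\xi)\le0.$$

For (ii), restrict $\mu_*$ to $\{|v|\ge\eta\}$ and let $m$ be the remaining mass. Push this measure forward by $v\mapsto m^{1/\sigma}v$, divide it by $m$, and call the result $\hat\nu$. These two operations together preserve $\hat\xi$. So $\hat\nu\le\hat\xi$, with equality near infinity. By dominated convergence, $\Sigma(\hat\nu)\to\mathcal E$ as $\eta\to0$. ∎

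Let $\nu$ be as in (ii). Its density lies in $L^p$ for some $p>1$, so its potential $U(z)=\int\log|z-t|\,d\nu(t)$ is continuous on $\mathbb C$. Also
$$\Sigma(\hat\nu)=\Sigma(\nu)-2U(0).\tag{7}$$
Choose $\delta>0$ so that $\nu=\xi$ on $[-\delta,\delta]$ and $\nu([-\delta,\delta])<1$. Choose $\Lambda$ so that $\operatorname{supp}\nu\subset[-\Lambda,\Lambda]$ and $\xi([-\Lambda,\Lambda])>1$.

**Lemma 3.** *Let $Y_n\subset\mathbb R$ be sets such that $n^{-1}\sum_{t\in Y_n}\delta_t\to\xi$ vaguely. For large $n$ there are $n$-point sets $S_n$ whose empirical measures converge to $\nu$ and which satisfy*
$$Y_n\cap[-\delta,\delta]\subset S_n\subset Y_n\cap[-\Lambda,\Lambda].$$

*Proof.* Take all the points in $[-\delta,\delta]$. Divide the rest of $[-\Lambda,\Lambda]$ into short intervals $I$, and take $n\nu(I)+o(n)$ points from each; this is possible because $\nu\le\xi$. Add or remove $o(n)$ points outside $[-\delta,\delta]$ to obtain exactly $n$. Let the mesh tend to zero sufficiently slowly. ∎

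## 4. Proof of Theorem 2: expansion in Cauchy determinants

Assumption 2 is invariant under translations, so we may assume $B(0)\ne0$. Number the zeros in increasing order, and put $u_k=1/t_k$ and $R=n^{1/\sigma}$.

Let $m=A/B$. The kernel $(m(x)-m(y))/(x-y)$ is positive semidefinite on any subinterval of $D$ free of zeros of $B$. By Loewner's theorem [5], $m$ maps the upper half-plane into itself. Its Nevanlinna representation gives
$$\Pi(x,y)=B(x)B(y)\sum_k\frac{d_k}{(1-u_kx)(1-u_ky)},\qquad d_k=u_k^2\Bigl|\frac{A(t_k)}{B'(t_k)}\Bigr|,\qquad\sum_kd_k<\infty.$$
The sum includes one extra index, with $u_\infty=0$ and $d_\infty\ge0$, for the linear term of $m$. By the Cauchy–Binet formula and Cauchy's determinant, for almost all $x$,
$$\det\Pi(x_i,x_j)=\Delta(x)^2\sum_{|S|=n}\Delta(u_S)^2\prod_{k\in S}d_k\prod_{i=1}^nB_S(x_i)^2,\tag{8}$$
where $u_S=(u_k)_{k\in S}$ and $B_S(x)=B(x)/\prod_{k\in S}(1-u_kx)$.

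Let $S_0=\{k:|t_k|\le2r_0\}$. For $k\notin S_0$ and $x\in K$ we have $\log|1-u_kx|=O(|u_k|)$. Since $u_k\to0$, we have $\sum_{k\in S}|u_k|=o(n)$ uniformly in $S$. Hence, uniformly on $K$,
$$|B_S|\le e^{o(n)}\ \text{ for all }S,\qquad |B_S|\ge e^{-o(n)}\ \text{ if }S\supset S_0.\tag{9}$$

*Upper bound.* For any sequence of $n$-point sets $S$, let $\mu_n$ be the empirical measure of $Ru_S$. Condition 1 gives $\mu_n(|v|>r)\le Cr^{-\sigma}$. So the $\mu_n$ are tight and integrate $\log(1+|v|)$ uniformly. Again by condition 1, every limit point satisfies the constraint of Lemma 2(i). Truncating the logarithm from below, we get
$$\limsup 2n^{-2}\log\Delta(Ru_S)\le\mathcal E.$$
Thus $\sup_S\Delta(u_S)\le\Theta_ne^{o(n^2)}$. Since $\sum_S\prod_{k\in S}d_k\le(\sum_kd_k)^n$, formulas (8) and (9) give the upper profile.

*Lower bound.* Fix $\varepsilon>0$ and take $\nu$ from Lemma 2(ii). Apply Lemma 3 to the points $\tau_k=t_k/R$, and let $S$ be the resulting set of indices. For large $n$ it contains $S_0$. Condition 2 gives
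$$|\tau_k-\tau_l|\ge c\,(|k-l|/n)^{\max(1,1/\sigma)},\qquad k,l\in S.$$
Hence $n^{-2}\sum_{k\ne l\in S}\log^2|\tau_k-\tau_l|$ is bounded. By uniform integrability, $2n^{-2}\log\Delta(\tau_S)\to\Sigma(\nu)$. By upper semicontinuity, $\limsup n^{-1}\sum_{k\in S}\log|\tau_k|\le U(0)$.

Since $\Delta(Ru_S)=\Delta(\tau_S)\prod_{k\in S}|\tau_k|^{1-n}$, formula (7) yields
$$\liminf 2n^{-2}\log\Delta(Ru_S)\ge\mathcal E-\varepsilon.$$
Condition 3 gives $\prod_{k\in S}d_k=e^{o(n^2)}$. Keep only this term of (8), use (9), and let $\varepsilon\to0$. We obtain, uniformly on $K^n$,
$$\det\Pi(x_i,x_j)\ge\Delta(x)^2\,\Theta_n^2\,e^{-o(n^2)}.$$

It remains to pass from $\rho_n$ to $j_n$. Let $\mathsf T$ be the compression of $\Pi^w$ to $L^2(K)$. If $\mathsf Tf=f$, then $\Pi^wf=f$, because $\Pi^w$ is a contraction. The function $\Pi^wf/\sqrt w$ is entire and vanishes almost everywhere on $D\setminus K$, so $f=0$. Since $\mathsf T$ is compact, $\|\mathsf T\|<1$.

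The standard formula for Janossy densities (see [14]) therefore applies:
$$j_n(x)=\det(1-\mathsf T)\det\mathsf L(x_i,x_j),\qquad\mathsf L=\mathsf T(1-\mathsf T)^{-1}.$$
As $\mathsf L\ge\mathsf T$, we have $j_n\ge\det(1-\mathsf T)\,\rho_n$ almost everywhere. ∎

## 5. Proof of Theorem 3: moving particles in a log-gas

Let $\mathbb P_N$ be the law of $N$ points with density proportional to $e^{\beta W(y)}\prod w(y_i)$, where
$$W(y)=\log\Delta(y)-\sum_iV_N(y_i).$$
We use two sets of data, both with $a_-=0$.

| | $w(y)$ | $V_N(y)$ | $\sigma$ | $a_+$ | $\kappa$ | $L_N$ |
|---|---|---|---|---|---|---|
| soft edge | $1$ | $\frac N4(N^{-2/3}y-2)^2$ | $3/2$ | $2/(3\pi)$ | $2^{-8/3}$ | $4N^{2/3}$ |
| hard edge | $y^s\mathbf 1_{y>0}$ | $y/(8N)$ | $1/2$ | $1/\pi$ | $1/16$ | $16N^2$ |

In both cases $\mathcal J=[0,4\kappa]$ solves (4). As $N\to\infty$, any fixed number of the smallest points converge jointly in law to the smallest points of a locally finite point process [12, 13]. At the soft edge this process is Airy$_\beta$ reflected in the origin; reflection does not affect profiles. At the hard edge we call it Bessel$_\beta$ with parameter $s$.

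The measure $d\xi_N=\sqrt{1-y/L_N}\,d\xi$ on $[0,L_N]$ has mass $N$. It is the rescaled semicircle or Marchenko–Pastur law. Put $h_N(z)=\int\log|z-y|\,d\xi_N(y)$. After adding a constant to $V_N$, the equilibrium conditions read
$$V_N=h_N\ \text{ on }[0,L_N],\qquad V_N\ge h_N\ \text{ on }\operatorname{supp}w.\tag{10}$$
Moreover, $V_N-h_N$ is bounded on $K$ uniformly in $N$. (At the soft edge it converges to $\frac23|y|^{3/2}$ for $y<0$, locally uniformly.) Set
$$G_N(z)=\sum_i\frac1{y_i-z}-\int\frac{d\xi_N(y)}{y-z}.$$

**Lemma 4.** *(i) $\limsup_N\mathbb E_N\bigl(\sum_i(1+y_i^2)^{-1}\bigr)^n\le(Cn)^{n/2}$ for all $n\ge1$.*

*(ii) Let $\zeta\in i(0,\infty)$ at the soft edge, and $\zeta<0$ at the hard edge. Then $R^{1-\sigma}G_N(R\zeta)\to0$ in probability as first $N\to\infty$ and then $R\to\infty$.*

*Proof.* Consider the Gaussian $\beta$-ensemble with limiting spectrum $[-2,2]$. Let $s_N$ and $m$ be the Stieltjes transforms of its empirical measure and of the semicircle law. Bourgade, Mody and Pain [2, Theorem 1.1 and Remark 1.3] prove that, for some $C,\tilde\eta>0$,
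$$\mathbb E|s_N(E+i\eta)-m(E+i\eta)|^p\le(Cp)^{p/2}(N\eta)^{-p}$$
whenever $p\ge1$, $|E|\le2$ and $0<\eta\le\tilde\eta$. Taking $E=-2$ gives $\mathbb E_N|G_N(ir)|^p\le(Cp)^{p/2}r^{-p}$ for $0<r\le\tilde\eta N^{2/3}$. This implies (ii). It also implies (i), because
$$\sum_i(1+y_i^2)^{-1}\le|G_N(i)|+\int(1+y^2)^{-1}d\xi.$$

At the hard edge we use loop equations, as in [2]. Put $T=\sum(y_i+R)^{-1}$ and $T_2=\sum(y_i+R)^{-2}\le T/R$. Integration by parts along the vector field with components $y_i/(y_i+R)$ gives, for integers $k\ge0$,
$$\mathbb E_N\Bigl[T^k\Bigl(\frac\beta2RT^2-\frac\beta8+\Bigl(1-\frac\beta2\Bigr)RT_2+sT+\frac{\beta R}{8N}T\Bigr)\Bigr]=k\,\mathbb E_N\Bigl[T^{k-1}\sum_i\frac{y_i}{(y_i+R)^3}\Bigr].$$
There is no boundary term, since $s>-1$. For $\tau=2\sqrt R\,T$ and $1\le R\le N$ it follows that
$$|\mathbb E_N\tau^{k+2}-\mathbb E_N\tau^k|\le C\bigl(R^{-1/2}\mathbb E_N\tau^{k+1}+kR^{-1}\mathbb E_N\tau^k\bigr).$$
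Hölder's inequality gives $\|\tau\|_{k+2}^2\le1+C\|\tau\|_{k+2}+Ck$, so $\|\tau\|_k\le C\sqrt k$ for $k\ge1$. Taking $R=1$ proves (i). The cases $k=0$ and $k=2$ then give $\mathbb E_N(\tau^2-1)^2=O(R^{-1/2})$. Since $2\sqrt R\int(y+R)^{-1}d\xi_N\to1$ as $N\to\infty$, this proves (ii). ∎

For the upper bound we move the particles out of $K$, distributing them according to harmonic measures. This adapts to the line the isotropic averaging used by Thoma [15] for Coulomb gases.

**Proposition 1.** *There is a sequence $\varepsilon_n\to0$ such that, for each $n\ge1$ and all sufficiently large $N$, the correlation functions of $\mathbb P_N$ satisfy*
$$\rho_n^N(x)\le e^{\varepsilon_nn^2}\Theta_n^\beta\Delta(x)^\beta\prod_iw(x_i),\qquad x\in K^n.$$

*Proof.* Fix distinct $x_1,\dots,x_n\in K$ and the remaining $N-n$ points $y$. Put $R_k=2r_0+1+k^{1/\sigma}/(4\kappa)$. Let $\omega_k$ and $g_k\ge0$ be the harmonic measure and the Green function of $\overline{\mathbb C}\setminus[R_k,L_N]$ with pole at $x_k$. Then
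$$\int\log|t-z|\,d\omega_k(t)=\log|x_k-z|+g_k(z)-g_k(\infty).\tag{11}$$
By (10) and (11),
$$\int V_N\,d\omega_k=h_N(x_k)+\int g_k\,d\xi_N-Ng_k(\infty).$$
Replace $x_n,x_{n-1},\dots,x_1$, in this order, by independent points $t_k$ with laws $\omega_k$. When $x_k$ is replaced, the conditional mean of the increment of $W$ is
$$\sum_zg_k(z)+g_k(\infty)-\int g_k\,d\xi_N+(V_N-h_N)(x_k)\ \ge\ \sum_{i<k}g_k(x_i)-\int_0^{R_k}g_k\,d\xi,\tag{12}$$
where $z$ runs over the other $N-1$ points.

As $N\to\infty$, uniformly in $x_k\in K$ and $z\in[-r_0,R_k]$,
$$g_k(z)-\log\frac{(\sqrt{R_k-z}+\sqrt{R_k-x_k})^2}{|z-x_k|}\to0.$$
Also, in both rows of the table,
$$\int_0^1\log\frac{(1+\sqrt{1-t})^2}{t}\,d\xi(t)=a_+\int_0^1\frac{t^{\sigma-1}dt}{\sqrt{1-t}}=\frac{(4\kappa)^\sigma}{\sigma}.$$
Thus, for $N$ large in terms of $n$, and uniformly in $x$, we have as $k\to\infty$
$$g_k(x_i)=\log\frac{k^{1/\sigma}}{\kappa|x_i-x_k|}+o(1),\qquad\int_0^{R_k}g_k\,d\xi=\frac k\sigma+o(k).$$
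Summing (12) over $k$ gives
$$W(x,y)\le\int W(t,y)\prod_kd\omega_k(t_k)+\log\Delta(x)+\log\Theta_n+o(n^2).$$

The map $t\mapsto1/(t-x_k)$ sends $\omega_k$ to the arcsine law of $[1/(L_N-x_k),1/(R_k-x_k)]$. For large $N$ this interval has length comparable to $1/R_k$. Consequently the density $\omega_k'$ satisfies
$$\int\log\frac{(1+t^2)\,\omega_k'(t)}{w(t)}\,d\omega_k(t)\le C\log(k+1).$$
Jensen's inequality now yields
$$e^{\beta W(x,y)}\le e^{o(n^2)}\Theta_n^\beta\Delta(x)^\beta\int e^{\beta W(t,y)}\prod_k\frac{w(t_k)\,dt_k}{1+t_k^2}.$$
Integrating in $y$, we obtain
$$\rho_n^N(x)\le e^{o(n^2)}\Theta_n^\beta\Delta(x)^\beta\prod_iw(x_i)\int\rho_n^N(t)\prod_k\frac{dt_k}{1+t_k^2}.$$
The last integral is at most $\mathbb E_N(\sum(1+y_i^2)^{-1})^n$, and Lemma 4(i) completes the proof. ∎

For the lower bound we move $n$ suitably chosen particles of a typical configuration into $K$.

**Proposition 2.** *For every $\varepsilon>0$, all sufficiently large $n$, and all $N$ sufficiently large in terms of $n$, the Janossy densities of $\mathbb P_N$ satisfy*
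$$j_n^N(x)\ge e^{-2\beta\varepsilon n^2}\Theta_n^\beta\Delta(x)^\beta\prod_iw(x_i),\qquad x\in K^n.$$

*Proof.* Put $R=n^{1/\sigma}$. Let $\zeta_j=i(1+1/j)$ at the soft edge and $\zeta_j=-(1+1/j)$ at the hard edge. By Lemma 4(ii) there are $m_n\to\infty$ and $N(n)$, with $L_{N(n)}/R\to\infty$, such that the event
$$\mathcal G_{N,n}=\bigl\{|R^{1-\sigma}G_N(R\zeta_j)|\le1/m_n\text{ for all }j\le m_n\bigr\}$$
has probability at least $1/2$ for large $n$ and $N\ge N(n)$.

Consider an arbitrary sequence, indexed by $n$, of integers $N\ge N(n)$ and configurations $Y\in\mathcal G_{N,n}$. Let $\mu_n$ and $\xi^n$ be the images of $n^{-1}\sum_{y\in Y}\delta_y$ and $n^{-1}\xi_N$ under $y\mapsto y/R$. Then $\xi^n\le\xi$ and $\xi^n\to\xi$. Put
$$f_n(\zeta)=R^{1-\sigma}G_N(R\zeta)=\int\frac{d(\mu_n-\xi^n)(t)}{t-\zeta}.$$
Since $f_n(\zeta_1)\to0$, we have
$$\int(1+t^2)^{-1}d\mu_n=O(1).\tag{13}$$
Hence the derivatives $f_n'$, and with them the $f_n$, are locally bounded in the upper half-plane. At the hard edge they are locally bounded in all of $\mathbb C\setminus[0,\infty)$. By Vitali's theorem, $f_n\to0$ locally uniformly. Taking imaginary parts and using uniqueness in the Herglotz representation, we get $\mu_n\to\xi$ vaguely.

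Take $\nu,U,\delta,\Lambda$ as in Section 3, and let $S\subset Y$ be such that $S/R$ is the set given by Lemma 3. Define
$$\psi_n(\zeta)=\frac1n\Bigl(\sum_{y\in Y\setminus S}\log|R\zeta-y|-h_N(R\zeta)\Bigr)+c_n.$$
With $Y$ in place of $Y\setminus S$, this expression would have gradient of modulus $|f_n(\zeta)|$. We can therefore choose the constants $c_n$ so that $\psi_n\to-U$ locally uniformly in the upper half-plane.

To reach the real axis, let $\mu_n'$ be the part of $\mu_n$ coming from $Y\setminus S$. For real $t$ and $\eta>0$,
$$\psi_n(t+i\eta)-\psi_n(t)=\frac12\int\log\Bigl(1+\frac{\eta^2}{(t-t')^2}\Bigr)d(\mu_n'-\xi^n)(t').$$
Since $\xi^n\le\xi$ and $\sigma<2$, the integral against $\xi^n$ tends to $0$ with $\eta$, uniformly in $n$ and $|t|\le\Lambda$. For $|t|\le\delta/2$, the integral against $\mu_n'$ is $O(\eta^2)$, by (13) and because $\mu_n'$ does not charge $[-\delta,\delta]$. As $U$ is continuous, we obtain the uniform bounds
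$$\psi_n(t)\le-U(t)+o(1)\quad(|t|\le\Lambda),\qquad\psi_n(x/R)\ge-U(0)-o(1)\quad(x\in K).$$
Truncating the logarithm from below also gives $\log\Delta(S)\le\frac{n^2}2(\log R+\Sigma(\nu)+o(1))$.

Now use (10), the boundedness of $V_N-h_N$ on $K$, and (7). For $x\in K^n$ with distinct coordinates and large $n$,
$$\begin{aligned}W(x,Y\setminus S)-W(Y)-\log\Delta(x)&\ge n\sum_i\psi_n(x_i/R)-n\sum_{y\in S}\psi_n(y/R)-\log\Delta(S)-O(n)\\&\ge\frac{n^2}2\bigl(\Sigma(\nu)-2U(0)-\log R-o(1)\bigr)\\&\ge\log\Theta_n-\varepsilon n^2.\end{aligned}$$

The sequence of configurations was arbitrary. Hence, for large $n$ and all $N\ge N(n)$, every $Y\in\mathcal G_{N,n}$ has an $n$-point subset $S\subset[-\Lambda R,\Lambda R]$ that contains $Y\cap K$ and satisfies this inequality. Fix $x$, sum over the $\binom Nn$ possible sets of labels of $S$, and integrate. This gives
$$\frac12\le\mathbb P_N(\mathcal G_{N,n})\le\frac1{n!}\Bigl(\int_{-\Lambda R}^{\Lambda R}w\Bigr)^n\frac{e^{\beta\varepsilon n^2}\,j_n^N(x)}{\Theta_n^\beta\Delta(x)^\beta\prod w(x_i)}.$$
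The $n$-th power of the integral is $e^{O(n\log n)}$, and the proposition follows. ∎

Proposition 1 with $n=1$, applied to a larger interval, shows that the limiting process almost surely has no particle at an endpoint of $K$. Hence $X\cap K$ converges in law as $N\to\infty$. For fixed $n$, Propositions 1 and 2 bound the measures $j_n^N\,dx$ between two multiples of $\Delta(x)^\beta\prod w(x_i)\,dx$. These inequalities pass to the weak limit, which proves Theorem 3. ∎

## 6. Conclusion of the proofs: the Laplace transform

The next lemma is a version, uniform in $\lambda$, of the usual estimate for log-gas partition functions; compare Ben Arous and Guionnet [1].

**Lemma 5.** *If $w$ is a weight and $q$ is Lipschitz, then, uniformly in $n\ge1$ and $\lambda\ge0$,*
$$\log\int_{K^n}e^{\lambda\mathbf S_q(x)}\Delta(x)^\beta\prod_iw(x_i)\,dx=\frac\beta2n^2F(\lambda)+O(n^{3/2}+\lambda n).$$

*Proof.* Since $F(\lambda)=O(1+\lambda)$, we may assume that $n$ is large. Let $\phi$ map $K+[0,1/n]$ onto $K$, increasingly and affinely on each component. It moves points by at most $1/n$ and changes distances by a factor $1+O(1/n)$.

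Given $x_1<\dots<x_n$ in $K$, let $\nu$ be the average of the uniform distributions on the intervals $x_i+[\frac{2i-1}{2n^2},\frac{2i}{2n^2}]$. The distance between the $i$-th and the $j$-th interval is at least $|x_i-x_j|$. Therefore
$$2\log\Delta(x)\le n^2\Sigma(\phi_*\nu)+O(n\log n),\qquad\mathbf S_q(x)=n^2Q(\phi_*\nu)+O(n).$$
This gives the upper bound.

For the lower bound, take a measure attaining $F(\lambda)$ and convolve it with the uniform distribution on $[0,1/n]$. This does not decrease $\Sigma$, by concavity and translation invariance. Push the result forward by $\phi$. We obtain a measure $\nu$ on $K$ with density $f\le2n$ and
$$\Sigma(\nu)+\frac{2\lambda}\beta Q(\nu)\ge F(\lambda)-O\Bigl(\frac{1+\lambda}n\Bigr).$$
Apply Jensen's inequality with respect to $\nu^{\otimes n}$, using $\int f\log f\le\log2n$ and $\int f|\log w|\le\sqrt{2n}\,\|\log w\|_2$. ∎

*Proof of Theorem 4.* Put $n_*=e\,\kappa^\sigma e^{\sigma F(\lambda)}$. For an exact profile, Lemma 5 gives, for large $n$,
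$$\log\mathbb E[e^{\lambda\mathbf S_q};\,\#_K=n]=\frac{\beta n^2}{2\sigma}\Bigl(\log\frac{n_*}n+\frac12\Bigr)+o(n^2)+O(\lambda n),\tag{14}$$
where $o(n^2)$ is uniform in $\lambda$. For an upper profile, (14) holds with $\le$ for all $n\ge1$.

Take $\lambda=0$, so that $F=\log\operatorname{cap}K$. The upper bounds in (14) eventually decrease faster than a geometric progression. Summing them over the values $\#_K\ge n$, and keeping one term for the lower bound, gives (2).

Now let $\lambda\to\infty$. Measures of finite energy are weakly dense, so one of them has $Q>0$. Thus $n_*\to\infty$ and $\lambda=O(\log n_*)$. The main term of (14) has its maximum $\beta n_*^2/(4\sigma)$ at $n=n_*$. For $n\le4n_*$ the errors are uniformly $o(n_*^2)$. For $n>4n_*$ the right-hand side is at most $-cn^2$. Summing over $n$, and using $n=\lfloor n_*\rfloor$ for the lower bound, gives (5). For $q=1$ we have $F(\lambda)=\log\operatorname{cap}K+2\lambda/\beta$, which gives (3).

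Finally, $\log\mathbb Ee^{\lambda\#_K^2}$ is finite and convex and vanishes at $\lambda=0$. It is therefore $O(\lambda)$ on bounded intervals. Together with the upper bound in (3), this proves (6). ∎

## 7. The case of the sine-process

The sine kernel satisfies Assumption 2 with $A(x)=\pi^{-1}\sin\pi x$, $B(x)=\cos\pi x$, $w=1$ and $\sigma=a_\pm=1$. Here $\mathcal J=[-\pi,\pi]$. Hence
$$\log\mathbb P(\#_K\ge n)=n^2\log\frac{\pi e^{3/2}\operatorname{cap}K}{2n}+o(n^2),\qquad\log\mathbb Ee^{\lambda\#_K^2}\sim\frac{\pi^2e^2}8(\operatorname{cap}K)^2e^{2\lambda}.$$

The symplectic sine-process falls under case (d) of Assumption 1, with
$$H(x,y)=-\frac12\int_0^{x-y}\frac{\sin\pi u}{\pi u}\,du.$$
The orthogonal sine-process falls under case (c), with the term $\operatorname{sgn}(x-y)$ placed in $\mathbf K_{22}$. In both cases $\sigma=1$. So (6) and Corollary 1 hold for these processes, with $\beta=4$ and $\beta=1$ respectively.

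For general $\beta$, Holcomb and Valkó [9] prove that $\mathbb P(\#_I\ge n)=\exp(-\frac\beta2n^2\log n+O(n^2))$ under Sine$_\beta$. This gives the upper bound in (14) for $q=1$, with $\sigma=1$ and some $\kappa$, and hence (6). Corollary 1 then yields
$$\mathbb E\,e^{\lambda|\mathbf S_q|}\le\exp\bigl(c(e^{4\lambda\|q\|/\beta}-1)\bigr).$$
For $\beta\ge4$ this implies the estimate asked for in [3, Section 5]. For $\beta<4$ it gives that estimate with $4\lambda/\beta$ in place of $\lambda$ on the right-hand side.

## 8. The case of the Bessel process

For $s>-1$, the Bessel kernel satisfies Assumption 2 on $D=[0,\infty)$, with
$$w(x)=x^s,\qquad B(x)=x^{-s/2}J_s(\sqrt x),\qquad A(x)=-xB'(x).$$
Indeed, $\sqrt{t_k}=\pi k+\mathrm{const}+o(1)$ and $|A(t_k)/B'(t_k)|=t_k$. Thus $\sigma=1/2$ and $\mathcal J=[0,1/4]$, in agreement with Theorem 3.

For every $\beta>0$ and $K\subset[0,\infty)$, the Bessel$_\beta$ process satisfies
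$$\log\mathbb P(\#_K\ge n)=\frac\beta2n^2\log\frac{e^3\operatorname{cap}K}{16n^2}+o(n^2),\qquad\log\mathbb Ee^{\lambda\#_K^2}\sim\frac{\beta e^2}{32}(\operatorname{cap}K)\,e^{2\lambda/\beta}.$$
The set $K$ may contain the origin even when $s<0$. Up to scaling and a change of parameter, $\beta=1$ and $\beta=4$ give the orthogonal and symplectic Pfaffian Bessel processes, both of which were left open in [3, Section 9].

## 9. The case of the Airy process

The Airy kernel satisfies Assumption 2 with $w=1$, $B=\mathrm{Ai}$ and $A=-\mathrm{Ai}'$. The zeros are negative, the $k$-th of them from the origin satisfies $|t|^{3/2}=\frac{3\pi}2(k-\frac14)+o(1)$, and $|A/B'|=1$ at each zero. Thus $\sigma=3/2$ and $\mathcal J=[-2^{-2/3},0]$, again in agreement with Theorem 3.

For every $\beta>0$, the Airy$_\beta$ process satisfies
$$\log\mathbb P(\#_K\ge n)=\frac\beta2n^2\log\frac{e\operatorname{cap}K}{(16n)^{2/3}}+o(n^2),\qquad\log\mathbb Ee^{\lambda\#_K^2}\sim\frac{\beta e^2}{1536}(\operatorname{cap}K)^3e^{6\lambda/\beta}.$$
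Up to scaling, $\beta=1$ and $\beta=4$ give the two Pfaffian Airy processes.

## 10. Concluding remarks

In case (d) of Theorem 1, the coefficient of $n^2\log n$ is attained for $\sigma=1$ by the symplectic sine-process [9]. We have not shown that the coefficient of $n^2$ is optimal in that class. Nor do we have a Pfaffian counterpart of Assumption 2: the lower bounds of Theorem 3 for $\beta=1,4$ come from the log-gas, not from the kernel.

The error $o(n^2)$ in (2) was obtained by compactness. A rate would require a quantitative form of Assumption 2 and of the discretization in Lemma 3.
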